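# On the Role of Inhibition in Spiking Neural Networks: Expressiveness, Energy and Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiking neural networks (SNNs) are expected to save energy because a synapse works only when a spike crosses it. We show that, for feedforward integrate-and-fire networks, this saving is governed by the number $k$ of inhibitory synapses (negative weights), whereas very little inhibition is needed to represent functions.

First, consider a single-output SNN with $d$ inputs that either has integer weights, or is leaky and responds only to the order of its input spikes. It can be rebuilt with $2\lceil\log(d+1)\rceil+2$ negative weights, while its size grows by a constant factor plus $O(d\log d)$. If no two inputs spike simultaneously, two negative weights suffice, which is optimal for leaky neurons.

Second, let an SNN classify independent input patterns at the moment they arrive. Let its neurons be non-leaky, or leaky under worst-case input timing. At fixed accuracy, it then saves at most a factor $O((k+d)\log(k+d))$ in synaptic operations over a Heaviside network that is allowed four times the error. For almost all Boolean functions and $2\lceil\log(d+1)\rceil+2\le k\le 2^d$, the optimal number of operations per input is $2^d/k$ up to factors polynomial in $d$.

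Third, this barrier disappears if the answer may come one input event later. On uniform random inputs, one negative weight then gives long-run average cost polynomial in $d$, with exponentially small error.

## 1 Introduction

The main argument for neuromorphic computing is energy. A conventional artificial neural network (ANN) evaluates all of its weights on every input. A spiking neural network (SNN) uses only the outgoing synapses of the neurons that fire, so a large network may run cheaply. A theory of SNNs should explain when this happens.

Hundrieser, Tuchel, Kong and Schmidt-Hieber (2025), cited below as [HTKS], treat feedforward SNNs as maps between spike trains and prove universal representation theorems for them. They also ask how much inhibition is required. For single-input functions on $m$ spikes, they show that two negative weights can be necessary and that $2\lceil\log m\rceil$ are enough. The second bound uses $O(m\log^2m)$ neurons. Their construction with $O(\sqrt m)$ neurons uses of the order of $\sqrt m$ negative weights.

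We show that the answer is two, with no loss in the order of the network size. This leaves the question of what further inhibition is good for. A neuron with only excitatory inputs and no time to leak can get rid of its charge in just one way, by spiking. That spike charges other neurons, which must spike in turn. We turn this observation into a lower bound on energy and show that the bound is essentially attained.

### 1.1 Contributions: Inhibition as a Resource

- **Representation with two inhibitory synapses.** Every SNN with integer weights, and every leaky SNN with the monotone scaling property, has an equivalent of nearly the same size with $O(1+\log d)$ negative weights. Two suffice if input spikes are never simultaneous (Theorem 3.1). This covers the universal representation theorems of [HTKS].

- **The energy advantage over ANNs is bounded by inhibition.** Suppose an SNN with $k$ inhibited neurons classifies independent patterns immediately, at $E$ synaptic operations per pattern. Then a Heaviside ANN with $O(E(k+d)\log(k+d))$ weights has comparable error (Theorem 3.3). Weights, size, depth and input distribution are arbitrary. For leaky neurons, cost and error are measured under worst-case timing.

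- **A tight trade-off.** In the same setting, almost every Boolean function has optimal cost $2^d/k$ on uniform inputs, up to factors polynomial in $d$. This holds for $2\lceil\log(d+1)\rceil+2\le k\le2^d$ (Theorem 3.4).

- **Latency can replace inhibition.** If the answer is due one event later, one negative weight gives polynomial average cost and error $O(2^{-d})$ on uniform inputs (Theorem 3.5).

Thus, for a typical function, a network can have any two of little inhibition, low energy and immediate response, but not all three.

### 1.2 Related Work on Inhibition and Energy

Markov (1958) determined how many NOT gates a Boolean function needs. Fischer (1975) and Beals et al. (1998) showed that $\lceil\log(d+1)\rceil$ of them suffice with small overhead. In circuits with feedback, a bounded number of inverters can be reused (Akers, 1968; Huffman, 1971). Our networks have no feedback, and we count individual synapses. Even an AND gate is then problematic, since it keeps charge from earlier inputs. Q. Wang et al. (2023) explain inhibition by the limited expressiveness of monotone ANNs. Lynch et al. (2017) trade inhibitory neurons against time in stochastic winner-take-all networks.

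The number of active gates in memoryless circuits is studied by Uchizawa et al. (2006), Dinesh et al. (2018), Sun et al. (2018) and Uchizawa and Abe (2021). Our lower bound is instead caused by the memory of the membrane. Kranzlmüller et al. (2026) compare the energy of SNNs and ANNs at matched expressivity, and Z. Wang (2026) relates firing rates to memory load. We are not aware of an earlier bound on the energy of an SNN in terms of its number of inhibitory synapses.

Our constructions borrow several known ideas:

- dual-rail and two-phase logic;
- storing a bit in the phase of an oscillator (Goto, 1959);
- splitting an automaton into counters and latches (Krohn and Rhodes, 1965);
- trees of toggles (Aspnes et al., 1994, and the clock of [HTKS]);
- bit-fixing routing (Valiant and Brebner, 1981);
- superimposed codes (Kautz and Singleton, 1964).

Lemma 5.1 is in the spirit of the least action principle for abelian networks (Bond and Levine, 2016).

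### 1.3 Notation

We write $\log$ for the binary and $\ln$ for the natural logarithm. The symbol $[\,\cdot\,]$ denotes the indicator of a statement, and $\oplus$ is addition modulo 2. We set $a_+=\max(a,0)$ and $\mathcal X=\{0,1\}^d\setminus\{0\}$. Implicit constants are absolute unless an accuracy $\varepsilon$ is being held fixed.

## 2 Spiking Neural Networks (SNNs)

### 2.1 Neuronal spiking model

We use the neuron model of [HTKS]. The times $\theta_1<\theta_2<\dots$ at which at least one of the $d$ input neurons spikes are called *events*. They have no accumulation point, and we refer to them by their indices $t=1,2,\dots$. The *pattern* $x_t=(x^1_t,\dots,x_t^d)\in\mathcal X$ records which inputs spike at event $t$. The input is *asynchronous* if every pattern has exactly one nonzero entry.

An SNN is a weighted acyclic graph with $d$ input neurons and one output neuron, together with a memory coefficient $h\in(0,\infty]$. It is *leaky* if $h<\infty$. The *drive* $\xi_t$ of a non-input neuron $v$ is the sum of the weights $w_{uv}$ over all neurons $u$ that fire at event $t$. Starting from $Q_0=0$ and $\theta_0=0$, put
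$$P_t=\big(e^{-(\theta_t-\theta_{t-1})/h}\,Q_{t-1}+\xi_t\big)_+,\qquad Q_t=P_t\,[P_t\le1].$$
The neuron fires at event $t$ if and only if $P_t>1$. After the event it is *charged* if $Q_t>0$ and *empty* otherwise.

The SNN has the *monotone scaling property* if its output at event $t$ depends only on $x_1,\dots,x_t$, and not on the event times.

The depth $L$ is the length of a longest path. We allow connections that skip layers. The strictly layered form of [HTKS] is obtained by giving each neuron a chain of at most $L$ relays with weight 2. This adds no negative weight, and at most $L$ synaptic operations per spike.

We will often use the following two-state rule.

| drive | $\xi<0$ | $\xi=0$ | $0<\xi<1$ | $\xi=1$ | $\xi>1$ |
|---|---|---|---|---|---|
| fires | no | no | no | iff charged | yes |
| new state | empty | unchanged | charged | flipped | empty |

**Lemma 2.1.** *A neuron with integer incoming weights follows this rule for all event times. If $h<\infty$ and $\theta_t=t\delta$ with $\delta$ large enough, every neuron of a given SNN follows it.*

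*Proof.* We have $Q_t\in[0,1]$, and decay keeps a positive potential positive. This gives the first claim. For the second, choose $e^{-\delta/h}$ smaller than all nonzero values of $|\xi|$ and $|1-\xi|$, where $\xi$ ranges over the finitely many possible drives. ∎

### 2.2 Energy and error

The *cost* of an event is its number of synaptic operations. This is the sum of the out-degrees of all neurons that fire, including input neurons.

**Definition 2.2.** Let $G\colon\mathcal X\to\{0,1\}$, and let the patterns be independent with distribution $\mu$. For an SNN $f$ with output $f_t$ at event $t$, put
$$\operatorname{Cost}_T(f)=\sup\frac1T\sum_{t=1}^T\mathbb E(\text{cost of event }t),\qquad \operatorname{Err}_T(f)=\sup\frac1T\sum_{t=1}^T\mathbb P\big(f_t\ne G(x_t)\big).$$
The suprema are over deterministic event times, and they play no role if $h=\infty$. We write $\operatorname{Cost}(f)$ and $\operatorname{Err}(f)$ for the upper limits as $T\to\infty$. The delayed error $\operatorname{Err}^+(f)$ is defined in the same way, with $G(x_{t-1})$ in place of $G(x_t)$ and $t\ge2$.

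A *Heaviside network* is an acyclic circuit of gates $[\sum_iw_iy_i+b>1]$ with real weights and biases. Let $H_\mu(G,\varepsilon)$ be the least number of nonzero weights in a Heaviside network that differs from $G$ with $\mu$-probability at most $\varepsilon$. This is the cost per input of the best such ANN when every weight is evaluated.

## 3 Inhibition, Energy and Latency

### 3.1 Representation with Two Inhibitory Synapses

**Theorem 3.1 (Removing inhibition).** *Let $f$ be an SNN with $d$ inputs, $N$ neurons, $s$ nonzero weights and depth $L$. Assume that $f$ has integer weights, or that $h<\infty$ and $f$ has the monotone scaling property. Then there are SNNs $g$ and $g'$ with $O(N+d\log d)$ neurons, $O(N+s+d\log d)$ nonzero weights and depth $O(L+\log d)$ such that:*

1. *$g$ has at most $2\lceil\log(d+1)\rceil+2$ negative weights and agrees with $f$ on all inputs;*
2. *$g'$ has at most two negative weights and agrees with $f$ on all asynchronous inputs.*

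For $d=1$ every input is asynchronous. Theorem 3.3 of [HTKS] represents the functions below with integer weights and the stated depth and size. We therefore obtain the following.

**Corollary 3.2.** *Let $R\subseteq\{1,\dots,m\}$ with $|R|\le r$. The single-input function that fires exactly at the events in $R$ is represented by an SNN with depth $O(1+\log m)$, $O(\sqrt m)$ neurons and $O(\sqrt m+r)$ weights, at most two of them negative. If $m$ is a power of 4, the same holds for $R+\{0,m,2m,\dots\}$.*

We comment on optimality and scope.

1. For $h<\infty$, the function that fires only at the first event needs two negative weights ([HTKS], Lemma B.3). So the number two cannot be lowered.
2. The bound for simultaneous inputs is optimal up to a factor of two and an additive constant. By Markov (1958), a Boolean function that drops from 1 to 0 at $a$ places along an increasing chain needs at least $\log(a+1)$ NOT gates. At event 1, an SNN with $k$ negative weights is a circuit of monotone gates and $k$ NOT gates. Computing the parity of $x_1$ thus requires $k\ge\log(\lfloor d/2\rfloor+1)$.
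3. The new networks may have non-integer weights. Like the constructions of [HTKS], they rely on the strict firing threshold.

### 3.2 The Inhibition–Energy Trade-off

A neuron is *inhibited* if it has a negative incoming weight. An SNN with $k$ negative weights has at most $k$ inhibited neurons.

**Theorem 3.3 (Energy lower bound).** *Let $G$ and $\mu$ be arbitrary, let $\varepsilon\in(0,1)$, and let $\tau$ be the least positive integer with $(k+d)\ln(\tau+1)\le\varepsilon\tau$. Let $f$ be an SNN with real weights, $h\in(0,\infty]$ and at most $k$ inhibited neurons. If $T$ is a multiple of $\tau$ and $\operatorname{Err}_T(f)\le\varepsilon$, then*
$$\operatorname{Cost}_T(f)\ \ge\ \frac{H_\mu(G,4\varepsilon)}{2\tau}.$$

Here $\tau=O\big(\frac{k+d}{\varepsilon}\log\frac{2(k+d)}{\varepsilon}\big)$. Additional excitatory neurons, greater depth and finer weights do not help. For typical functions the bound is attained up to polynomial factors.

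**Theorem 3.4 (Tight trade-off).** *There are constants $c,C>0$ such that the following holds for all large $d$, all $h\in(0,\infty]$ and $2\lceil\log(d+1)\rceil+2\le k\le2^d$.*

1. *For every $G$ there is an SNN with at most $k$ negative weights that outputs $G(x_t)$ at every event of every input, at cost at most $Cd^2\,2^d/k$ per event.*
2. *Let $\mu$ be uniform. For all but a fraction $2^{-c2^d}$ of the functions $G$, every SNN with at most $k$ negative weights and $\operatorname{Err}(f)<1/16$ has $\operatorname{Cost}(f)\ge c\,d^{-3}\,2^d/k$.*

For leaky neurons, the worst case used in the lower bound is rapid input. Some condition of this kind is needed, since during long pauses the leak removes charge for free. Remark 5.3 gives an explicit sufficient input rate.

### 3.3 One Event of Latency

**Theorem 3.5 (Latency replaces inhibition).** *Let $d\ge2$, $h\in(0,\infty]$, and let $\mu$ be uniform. For every $G$ there is an SNN $f$ with one negative weight and $2^dd^{O(1)}$ nonzero weights such that*
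$$\operatorname{Cost}(f)\le d^{O(1)}\qquad\text{and}\qquad\operatorname{Err}^+(f)\le5\cdot2^{-d}.$$

By Theorem 3.4, polynomial cost with an immediate answer requires $2^d/d^{O(1)}$ negative weights for almost every $G$, even if a small constant error is allowed. Waiting for one event lowers this number to one. Unlike Theorem 3.4(1), Theorem 3.5 is an average-case statement.

## 4 Computing with Excitatory Neurons

This section states the building blocks. They work for every $h\in(0,\infty]$ and all event times, and they are constructed in Appendix A.

We identify a neuron with the set of events at which it fires. The neuron $\mathtt{OR}(u,v,\dots)$ receives weight 2 from each argument and fires on their union. The neuron $\mathtt{EVEN}(v)$ receives weight 1 from $v$ and fires at every second spike of $v$.

**Lemma 4.1 (Clocks).** *For $J\ge2$, an SNN with $O(J)$ non-input neurons, $O(J+d)$ weights and one negative weight provides the neurons*
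$$A_j=\{j,j+1,j+2,\dots\},\qquad D_j=\{j,j+2,j+4,\dots\}\qquad(1\le j\le J),$$
*and $U_j=\{j\}\cup\{j+1,j+3,\dots\}$ for $2\le j\le J$.*

These clocks are shared by all further constructions.

A *stream* is a sequence of bits $(z_t)_{t\ge2}$ that may depend on the input. We carry a stream on two neurons. At each event one of them shows the bit, while the other is forced to fire and is thereby emptied.

**Definition 4.2.** A stream $z$ is *available* if there are neurons $z^{(0)},z^{(1)}$, both silent at event 1, such that for $t\ge2$,
$$z^{(p)}\text{ fires at }t\iff t\not\equiv p\ (\mathrm{mod}\ 2)\ \text{ or }\ z_t=1 .$$
It is *known* if both $z$ and $\neg z$ are available.

**Lemma 4.3 (Stream operations).** *Each operation below adds only positive weights. It uses $O(1)$ neurons and $O(1)$ weights, or $O(n)$ weights in (b).*

- *(a) The firing indicator of any neuron, restricted to $t\ge2$, is available.*
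- *(b) A threshold function with nonnegative coefficients of $n$ available streams is available. Any threshold function of $n$ known streams is known.*
- *(c) The streams $[t=2]$ and $[t\equiv r\bmod4]$ are known. If $z$ is available, then $(z_{t-1})_{t\ge2}$ is known, where $z_1:=0$. For each input $i$, the stream $(x^i_{t-1})_{t\ge2}$ is known, including the true value $x^i_1$.*
- *(d) If $a$ and $b$ are known, so is the stream given by $q_1=0$ and $q_t=(\neg a_t\wedge q_{t-1})\oplus b_t$.*

In (c), the reset supplies a negation without any negative weight, one event late. Part (d) provides memory of unlimited duration without feedback.

**Lemma 4.4 (Readout).** *Let $z$ be available and let $Z$ be any neuron. One further neuron with one negative weight copies $Z$ at event 1, and fires at $t\ge2$ if and only if $z_t=1$.*

## 5 Proofs for Main Results

### 5.1 Proof of Theorem 3.1

By Lemma 2.1 and the assumptions, the output of $f$ is unchanged if all its neurons follow the two-state rule. We simulate this two-state network. The clocks use one negative weight.

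*Step 1: The past.* For a neuron $v$ of $f$, let $\phi^v_t$ indicate that $v$ fires at event $t-1$. Let $q^v_t$ indicate that $v$ is charged after event $t-1$, so that $q^v_1=0$. We show, in topological order, that these streams are known.

For an input neuron, $\phi^v$ is known by Lemma 4.3(c). For any other neuron put $\eta_t=\sum_uw_{uv}\phi^u_t$. The two-state rule reads
$$q^v_t=\big([\eta_t\in\{0,1\}]\wedge q^v_{t-1}\big)\oplus[0<\eta_t\le1],\qquad \phi^v_t=[\eta_t>1]\vee\big([\eta_t=1]\wedge q^v_{t-1}\big).$$
All brackets are known by (b). Hence $q^v$ is known by (d), and $\phi^v$ by (b) and (c).

*Step 2: Negating the current pattern.* Call a sequence $(z_t)_{t\ge1}$ *complete* if its part $t\ge2$ is available and some neuron fires at event 1 exactly when $z_1=1$. The firing indicator of any neuron is complete.

Complete sequences are closed under threshold functions with nonnegative coefficients. For $t\ge2$ this is (b). At event 1 all neurons are empty, so a neuron with rescaled weights computes the function, and $A_1$ gives the constant 1.

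They are also closed under negation, at the price of two negative weights. Lemma 4.4 gives a neuron that fires exactly when $z_t=1$. A second neuron receives weight $-2$ from it and weight 2 from $A_1$.

Beals et al. (1998) construct a circuit of AND, OR and NOT gates that computes $(\neg x^1,\dots,\neg x^d)$ from $(x^1,\dots,x^d)$. It has size $O(1+d\log d)$, depth $O(1+\log d)$ and $\lceil\log(d+1)\rceil$ NOT gates. Applying it gate by gate makes all $\neg x^i$ complete, using $2\lceil\log(d+1)\rceil$ negative weights.

For asynchronous inputs no negative weight is needed here, because $\neg x^i_t=\bigvee_{j\ne i}x^j_t$. Form a balanced binary tree of $\mathtt{OR}$ neurons over the inputs, and take the $\mathtt{OR}$ of the siblings along the path to input $i$.

*Step 3: The present.* Let $y^v_t$ indicate that $v$ fires at event $t$, and put $\xi_t=\sum_uw_{uv}y^u_t$. For $t\ge2$,
$$y^v_t=[\xi_t>1]\vee\big([\xi_t=1]\wedge q^v_t\big).$$
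By Steps 1 and 2 and induction, all $y^v$ are known.

At event 1 we have $y^v_1=[\xi_1>1]$. Both this bit and its negation are threshold functions with nonnegative coefficients of the bits $y^u_1$ and $\neg y^u_1$. So all $y^v$ and $\neg y^v$ are complete. A final application of Lemma 4.4 gives the output of $f$ with one more negative weight.

In Steps 1 and 3, a neuron of in-degree $n$ is replaced by $O(1)$ neurons and $O(n+1)$ weights. The bounds on size and depth follow. ∎

### 5.2 Proof of Theorem 3.3

*Reduction to $h=\infty$.* Keep the weights fixed, put $\theta_t=t\delta$, and let $\delta\to0$. We claim that, for small $\delta$, the leaky and the non-leaky network have the same spikes during the first $T$ events.

Use induction over events and, within an event, over the topological order. As long as the spikes agree, each leaky potential is at most the non-leaky one and converges to it. Since the threshold is strict, the next firing decision also agrees for small $\delta$. There are only finitely many pattern sequences of length $T$, so one $\delta$ serves for all. By Definition 2.2 we may thus assume $h=\infty$.

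Call the input neurons and the inhibited neurons *sources*. There are at most $k+d$ of them. For $x\in\mathcal X$, let $S_t(x)$ be the set of neurons that would fire at event $t$ if $x_t$ were replaced by $x$. The key point is that a neuron which could have fired must really fire soon.

**Lemma 5.1.** *Let $t\le t'$, and let $W$ be the set of neurons that fire at least once during the events $t,\dots,t'$. If all sources in $S_t(x)$ belong to $W$, then $S_t(x)\subseteq W$.*

*Proof.* Otherwise, let $v$ be the first neuron of $S_t(x)\setminus W$ in topological order. It is not a source, so its incoming weights are nonnegative. Each of its predecessors in $S_t(x)$ lies in $W$. Since $v$ neither fires nor loses charge during $t,\dots,t'$, its potential at $t'$ is at least
$$Q^v_{t-1}+\sum_{u\in S_t(x)}w_{uv}.$$
This exceeds 1, because $v\in S_t(x)$. So $v$ fires at $t'$, a contradiction. ∎

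The next lemma shows that a source is rarely both likely to fire and silent for long.

**Lemma 5.2.** *Fix a neuron $u$ and a block of $\tau$ consecutive events ending at $t'$. Put $p_t=\mu\{x:u\in S_t(x)\}$ and*
$$\Lambda=\sum_{t\text{ in the block}}p_t\,[u\text{ is silent during }t,\dots,t'].$$
*Then $\mathbb E\Lambda\le\ln(\tau+1)$.*

*Proof.* The number $p_t$ is the conditional probability that $u$ fires at $t$, given the earlier patterns. For $j$ in the block, and for $j=t'+1$, put
$$M_j=\prod_{t=j}^{t'}e^{p_t}\,[u\text{ is silent at }t].$$
Since $(1-p)e^p\le1$, successive conditioning gives $\mathbb EM_j\le1$. If $j$ is the start of the final silent stretch of $u$ in the block, then $e^\Lambda=M_j$. Hence $\mathbb Ee^\Lambda\le\sum_j\mathbb EM_j\le\tau+1$, and Jensen's inequality completes the proof. ∎

*Proof of Theorem 3.3.* Divide the first $T$ events into blocks of length $\tau$. Choose $t\in\{1,\dots,T\}$ uniformly and independently of the patterns. Let $t'$ be the end of its block, and define $W$ as in Lemma 5.1.

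We extract a random Heaviside network $\Gamma$. Its gates are the non-input neurons $v\in W$, with biases $Q^v_{t-1}$. Only the weights between members of $W$ are kept. If the output neuron is not in $W$, then $\Gamma$ outputs 0.

Every weight of $\Gamma$ carried a spike during the block. So the number $|\Gamma|$ of its weights satisfies
$$\mathbb E|\Gamma|\le\tau\operatorname{Cost}_T(f).$$

If $S_t(x)\subseteq W$, then all deleted neurons are silent on $x$, and $\Gamma(x)$ is the answer that $f$ would give to $x$ at event $t$. Put $e(\Gamma)=\mu\{x:\Gamma(x)\ne G(x)\}$. Lemmas 5.1 and 5.2 yield
$$\mathbb E\,e(\Gamma)\le\operatorname{Err}_T(f)+\sum_{u\text{ source}}\mathbb E\big(\mu\{x:u\in S_t(x)\}\,[u\notin W]\big)\le\varepsilon+\frac{(k+d)\ln(\tau+1)}{\tau}\le2\varepsilon.$$

By Markov's inequality, each of $|\Gamma|>2\tau\operatorname{Cost}_T(f)$ and $e(\Gamma)>4\varepsilon$ has probability less than $1/2$. Some outcome avoids both. Therefore $H_\mu(G,4\varepsilon)\le2\tau\operatorname{Cost}_T(f)$. ∎

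**Remark 5.3 (Fixed timing and feedback).** Let $h<\infty$ and fix the event times. Suppose that, for all pattern sequences, the potential is at least $1+\gamma$ at every spike. Suppose also that any $\tau$ consecutive events span less than $h\ln(1+\gamma)$ time units. Then decay within a block is by a factor greater than $1/(1+\gamma)$, so Lemma 5.1 still holds within blocks. The bound then applies to these event times, with the decayed potentials as biases.

The proof also allows connections that deliver their spikes one or more events later, even in cycles. Their contribution at event $t$ is determined by the past and becomes part of the bias.

### 5.3 Proof of Theorem 3.4

*Upper bound.* We first build a single module. For each $y\in G^{-1}(1)$, take a neuron with drive
$$2\sum_{i:\,y^i=1}x^i_t-2\sum_{i:\,y^i=0}x^i_t-\Big(2\sum_iy^i-2\Big),$$
where the constant term comes from $A_1$. The drive is 2 if $x_t=y$ and at most 0 otherwise. The $\mathtt{OR}$ of these neurons computes $G$ with integer weights. Theorem 3.1 turns it into a module with $O(d2^d)$ weights, at most $2\lceil\log(d+1)\rceil+2\le2d+2$ of them negative. This proves the claim for $k<8d+8$.

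Otherwise, let $j\ge1$ be maximal with $2^j(4d+4)\le k$. Then $j\le d$ and $2^{-j}\le(8d+8)/k$. Build a binary tree of depth $j$. Each node holds $d+1$ neurons: a token and a copy of each input. The root holds $A_1$ and the inputs themselves. The children of a node at depth $i-1$ are wired as follows.

- Every neuron of either child receives weight 2 from its counterpart in the parent.
- Every neuron of the left child receives weight $-2$ from the parent's copy of $x^i$.
- Every neuron of the right child receives weight $-2$ from the token of the left child.

All drives are even, so no charge is stored. At each event, spikes travel only along the path addressed by $x^1_t,\dots,x^j_t$, at cost $O(d^2)$.

Attach to each leaf a module for the corresponding restriction of $G$. Its inputs are the token and the last $d-j$ bits. Each module has its own clocks, driven by its own inputs, so it is silent unless addressed. The output is the $\mathtt{OR}$ of all modules.

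There are at most $2^{j+1}(d+1)+2^j(2d+2)\le k$ negative weights. Each event costs $O(d^2+d2^{d-j})=O(d^22^d/k)$.

*Lower bound.* We use the standard counting argument. After constant gates are absorbed into biases, a non-constant Heaviside network with at most $s\le2^d$ weights has at most $s$ gates. There are $2^{O(sd)}$ such graphs. Given the functions at its inputs, a gate of in-degree $n$ computes one of at most $2\cdot2^{dn}$ functions on $\mathcal X$ (Cover, 1965). So these networks compute $2^{O(sd)}$ functions.

Each of them is within error $1/4$ of at most $2^{0.82|\mathcal X|}$ functions. Hence, for a small constant $c'>0$, all but a fraction $2^{-c'2^d}$ of the functions $G$ satisfy $H_\mu(G,1/4)\ge c'2^d/d$.

Now apply Theorem 3.3 with $\varepsilon=1/16$ and large multiples $T$ of $\tau$. Since $\tau=O((k+d)d)=O(d^2k)$, the claim follows. ∎

### 5.4 Proof of Theorem 3.5

We use the delay to hand each pattern to a fresh entrance of a large routing network. The patterns spread so evenly that the network has to be emptied only once every $2^{d+2}$ events.

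Put $M=2^d$. We build four subnetworks, indexed by $r\in\{1,2,3,4\}$, and output the $\mathtt{OR}$ of their outputs. Subnetwork $r$ classifies the patterns with $t\equiv r\bmod4$. The only negative weight is the one in the shared clocks.

*Step 1: Rounds.* Apply $\mathtt{EVEN}$ $d+2$ times to $A_{r+2}$, and likewise to $A_{r+3}$. This gives a *cleaning pulse* at the events $r+1+4Mi$ and a *charging pulse* at the events $r+2+4Mi$, for $i\ge1$.

A *round* consists of the $4M$ events starting with a cleaning pulse. We number them $u=1,\dots,4M$, so that $u\equiv t-r\bmod 4$. All neurons introduced in Steps 3–5 receive weight 2 from the cleaning pulse and are therefore empty after $u=1$. We describe their behaviour for $u\ge2$.

*Step 2: Coding a bit by a spike time.* Let $z$ be one of the streams $x^1,\dots,x^d$ or one of the constant streams $0,1$. By Lemma 4.3, the stream
$$y_t=\big(z_t\wedge[t\equiv r \bmod 4]\big)\vee\big(\neg z_{t-2}\wedge[t\equiv r+2 \bmod 4]\wedge[\text{no cleaning pulse at }t-1]\big)$$
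is available. Let $Y$ be the neuron $y^{(r\bmod2)}$. It fires at all odd $u$ and is silent at $u=2$.

For $1\le n<M$, it fires exactly three times during $u=4n,\dots,4n+3$. The first of these spikes is at $4n$ if $z$ has value 1 at $u=4n$, and at $4n+1$ otherwise. Counting from $u=3$, this is spike number $3n-1$. Fewer than $4M$ spikes occur from $u=3$ to the end of the round.

*Step 3: Fresh copies of the pattern.* Below $Y$, place a binary tree of depth $d+2$ with all weights equal to 1. Each left child also receives weight 1 from the charging pulse. After $u=2$, the left children are charged and the right children are empty. So a left child repeats the odd-numbered spikes of its parent, and a right child the even-numbered ones.

Every spike of $Y$ thus follows a single path and reaches its own leaf. Let $L_n(z)$ be the leaf reached by spike number $3n-1$. Then $L_n(1)$ fires at $4n$, and $L_n(0)$ fires at $4n+1$. Let $x$ be the pattern at $u=4n$, and consider
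$$\mathtt{EVEN}\big(\mathtt{OR}(L_n(x^i),L_n(0))\big)\qquad\text{and}\qquad\mathtt{EVEN}\big(\mathtt{OR}(L_n(x^i),L_n(1))\big).$$
The first fires at $4n+1$ if $x^i=1$, and the second fires at $4n+1$ if $x^i=0$. Otherwise both are silent. For each $n$ we now have private neurons for all literals of $x$.

*Step 4: A reusable router.* Implement a circuit of binary AND and OR gates by neurons with weights $(1,1)$ and $(2,2)$, respectively. We call this a *one-shot circuit*. It has three properties:

- it is silent when its inputs are silent;
- it is correct on its first use in a round;
- on later uses, every gate whose correct value is 1 still fires.

Given all literals of the input, any Boolean circuit can be turned into a one-shot circuit of comparable size by De Morgan's laws.

A *packet* is a pair $\pi=(n,x)$, written as a word in $\{0,1\}^{2d}$. The packets of one round are distinct. Put $\ell=12d$ and choose a prime $p$ with $2d\ell^2\le p\le4d\ell^2$. Let $c_\pi$ be the polynomial over $\mathbb F_p$ with coefficient vector $\pi$. The polynomials of two distinct packets agree in fewer than $2d$ points.

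A *bundle* is a family of neurons indexed by $(i,\sigma,j,b)\in\mathbb F_p^2\times\{1,\dots,2d\}\times\{0,1\}$. It *carries* $\pi$ if exactly the neurons $(i,c_\pi(i),j,\pi_j)$ fire. A *router* has one input bundle and two output bundles. It should pass each packet to the output selected by a fixed bit of $x$, and leave the other output silent.

For each $(i,\sigma)$, the router contains a one-shot circuit, called a *cell*, that reads the neurons $(i,\sigma,\cdot,\cdot)$. The cell receives the literals of $\pi$ if $c_\pi(i)=\sigma$, and nothing otherwise. For every neuron $\omega$ of the output bundles, it computes whether $\omega$ should fire. Let $V_{i,\omega}$ be the $\mathtt{OR}$ of these answers over $\sigma$. The neuron $\omega$ receives weight $1/(p-1)$ from each $V_{i,\omega}$. The router has $d^{O(1)}$ weights.

*The router is correct throughout a round if it receives at most $\ell$ packets, at different events.* If $\omega$ should fire, all $p$ neurons $V_{i,\omega}$ fire, so $\omega$ fires and is emptied. If it should not, then $V_{i,\omega}$ can fire only when the cell $(i,c_\pi(i))$ was used earlier in the round. Over the whole round this happens for at most $2d\binom{\ell}{2}\le p-1$ pairs $(\pi,i)$. So the total wrong charge is at most 1, and $\omega$ never fires wrongly.

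*Step 5: Routing.* Write $n_1,\dots,n_d$ for the bits of $n$. Take a butterfly graph with levels $0,\dots,d$ and $M$ nodes per level, in which the packet $(n,x)$ visits the node
$$(x^1,\dots,x^j,n_{j+1},\dots,n_d)$$
on level $j$. Each node on a level $j<d$ is a router that selects by $x^{j+1}$.

On level 0, a one-shot circuit prepares the input bundle of node $n$ from the literals of Step 3. On later levels, the input bundle is the neuronwise $\mathtt{OR}$ of the two incoming bundles. The output of the subnetwork is the $\mathtt{OR}$ of all neurons in the bundles of those level-$d$ nodes $x$ with $G(x)=1$.

Call a round *good* if no router lies on the path of more than $\ell$ packets. In a good round all routers are correct, by induction on the level. For $u\ge2$, the output then fires exactly at those $u=4n+1$ for which the pattern at $u=4n$ has value 1 under $G$.

At most $2^j$ values of $n$ can lead to a given node on level $j$. Each does so independently, with probability at most $2^{1-j}$. By a union bound, a round fails to be good with probability at most
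$$dM\,\frac{2^\ell}{\ell!}\le dM\,2^{-\ell}\le2^{-d}.$$

*Step 6: Error and cost.* The events before the first rounds do not affect the upper limits. Afterwards, the network can err only at a cleaning pulse or when one of the four current rounds is not good. Cleaning pulses make up a fraction $2^{-d}$ of all events. Hence $\operatorname{Err}^+(f)\le5\cdot2^{-d}$.

The network has $Md^{O(1)}$ weights, which bounds the cost of any single event. The two pulse events of a round therefore contribute $d^{O(1)}$ to the average cost, and so do the rounds that are not good. At any other event, a subnetwork uses only the clocks and counters, the circuits of Step 2, one path in each of its $d+2$ trees with the attached literal neurons, one entrance and $d$ routers. This costs $d^{O(1)}$. All bounds are independent of the event times. ∎

## Appendix A: Explicit Constructions

### A.1 Proof of Lemma 4.1

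Let $A_1$ be the $\mathtt{OR}$ of all inputs, and let $D_2=\mathtt{EVEN}(A_1)$. The neuron $D_1$ receives weight 2 from $A_1$ and weight $-2$ from $D_2$. This is the only negative weight.

Given $A_j$ and $D_j$, put $D_{j+1}=\mathtt{EVEN}(A_j)$. Let $U_{j+1}$ receive weight 1 from $A_j$ and weight 1 from $\mathtt{EVEN}(D_j)=\{j+2,j+6,\dots\}$. From event $j$ on, its drives are
$$1,1,2,\ 1,1,1,2,\ 1,1,1,2,\ \dots$$
So it fires at $j+1,j+2,j+4,j+6,\dots$, as required. Finally, put $A_{j+1}=\mathtt{OR}(U_{j+1},D_{j+1})$. ∎

### A.2 Proof of Lemma 4.3

Put $B_0=D_3$ and $B_1=D_2$, so that $B_p$ fires at the events $t\ge2$ with $t\not\equiv p\bmod2$. The pairs $(B_0,B_1)$ and $(A_2,A_2)$ carry the constant streams 0 and 1.

**(a)** Let $v$ be a neuron. The neuron $v^{(1)}$ receives weight 1 from $v$, weight 1 from $D_3$ and weight 2 from $D_2$. It is silent at event 1 and fires at all even events. At odd $t\ge3$ it starts empty, so it fires exactly when $v$ does.

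The neuron $v^{(0)}$ receives weight 1 from $\mathtt{OR}(v,D_1)$ and weight 1 from $A_3$. Event 1 charges it, so it fires at event 2 exactly when $v$ does. At odd $t\ge3$ its drive is 2. At even $t\ge4$ it starts empty and fires exactly when $v$ does.

**(b)** A non-constant threshold function with nonnegative coefficients can be written as $[\sum_i\alpha_iz_i>1]$ with $\alpha_i\ge0$. For $p\in\{0,1\}$, take a neuron with weights $\alpha_i$ from $z_i^{(p)}$ and weight 2 from $B_p$. It receives nothing at event 1 and fires whenever $B_p$ does. So it is empty before every event $t\ge2$ with $t\equiv p$, and computes the function there.

An arbitrary threshold function and its negation both have nonnegative coefficients when written in the $z_i$ and $\neg z_i$. This gives the second claim. In particular, known streams are closed under Boolean operations.

**(c)** Define
$$K_0=\mathtt{EVEN}(D_2)=\{4,8,\dots\},\quad K_1=\mathtt{EVEN}(D_3)=\{5,9,\dots\},\quad K_3=\mathtt{EVEN}(D_1)=\{3,7,\dots\},$$
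$$K_2=\mathtt{OR}\big(\mathtt{EVEN}(D_4),\,\mathtt{EVEN}(\mathtt{OR}(D_1,U_2))\big)=\{6,10,\dots\}\cup\{2,5,9,13,\dots\}.$$
Each $K_r$ fires at all $t\ge2$ with $t\equiv r\bmod4$, and at no $t\equiv r+1,r+2\bmod4$.

By (a) and (b), the stream $[t\equiv r\bmod4]=[t\in K_r]\wedge[t\equiv r\bmod2]$ is available. Its negation is the disjunction of the other three such streams. Likewise, $[t=2]=[t\in U_2]\wedge[t\in D_2]$ and its negation $[t\in A_3]$ are available.

Fix $r$ and let $p\equiv r+1\bmod2$. Take a neuron with weight 2 from $K_r$ and weight 1 from $z^{(p)}$. Consider $t\ge3$ with $t\equiv r+2\bmod4$. The neuron is empty after event $t-2$: either $K_r$ fired then, or $t-2=1$ and nothing has arrived. Its drives at $t-1$ and $t$ are $z_{t-1}$ and 1. So it fires at $t$ exactly when $z_{t-1}=1$.

A second such neuron, with an additional weight 1 from $B_{1-p}$, has drives $1+z_{t-1}$ and 1. It fires at $t$ exactly when $z_{t-1}=0$.

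Apply (a) to both neurons, restrict them to the events $t\ge3$ with $t\equiv r+2\bmod4$, and take the disjunction over $r$. Adding $[t=2]$ to the negated stream gives the convention $z_1=0$.

For an input neuron we must supply the true values at $t=2$ instead. The neuron $\mathtt{EVEN}(\mathtt{OR}(x^i,D_2))$ has drives $x^i_1$ and 1 at the first two events, so it fires at event 2 exactly when $x^i_1=1$. With an additional weight 1 from $D_1$, it fires there exactly when $x^i_1=0$. We use these two neurons, restricted to $t=2$.

**(d)** We construct a parity counter and a latch, and then combine them.

*Parity.* We show that $\Sigma_t=b_2\oplus\dots\oplus b_t$ is known. Let $c_t$ be the parity of the bits $b_j$ with $2\le j<t$ and $j\not\equiv t\bmod2$, and let $c_1=0$.

At an event $t\not\equiv p$, the neuron $b^{(p)}$ fires. By then it has made $\lfloor t/2\rfloor$ forced spikes, and the number of its other spikes has parity $c_t$. So $\mathtt{EVEN}(b^{(p)})$ fires at $t$ exactly when $\lfloor t/2\rfloor+c_t$ is even. Using both values of $p$, the stream
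$$e_t=\big[\lfloor t/2\rfloor+c_t\text{ is even}\big]$$
is available.

Repeat the construction with the known stream $b_t\oplus[t\in\{2,3\}]$. This flips $c_t$ for all $t\ge3$, and so gives $\neg e_t$ for $t\ge3$. Since $e_2=0$, the stream $e$ is known. The parity of $\lfloor t/2\rfloor$ is known by (c). Hence $c$ is known, and so is $\Sigma_t=b_t\oplus c_t\oplus c_{t-1}$.

*Latch.* Let $a$ and $v$ be known. Put $\lambda_t=v_\rho$, where $\rho$ is the last event in $\{2,\dots,t\}$ with $a_\rho=1$, and put $\lambda_t=0$ if there is none. We show that $\lambda$ is known. After replacing $(a,v)$ by $(a\vee[t=2],\,a\wedge v)$, we may assume $a_2=1$.

Let $\kappa_t=t\bmod2$, and consider the known stream
$$y_t=\big(a_t\wedge[v_t=\kappa_t]\big)\vee\big(a_{t-1}\wedge[v_{t-1}=\kappa_t]\big).$$
Each $\rho$ with $a_\rho=1$ causes one pulse of $y$, at whichever of $\rho,\rho+1$ has parity $v_\rho$. Earlier writes cause pulses no later than $\rho$. So if $a_t=0$, the last pulse up to $t$ has parity $\lambda_t$.

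A neuron with weight 1 from both $y^{(0)}$ and $y^{(1)}$ has drive $1+y_t$ for $t\ge2$. It fires at each pulse, and then at every second event until the next pulse. If $a_t=0$, it therefore fires exactly when $\lambda_t=\kappa_t$. The same construction with $\neg v$ gives a neuron that, if $a_t=0$, fires exactly when $\lambda_t\ne\kappa_t$. If $a_t=1$, then $\lambda_t=v_t$.

Thus $\lambda$ and $\neg\lambda$ are obtained by conjunctions and disjunctions from these two firing indicators and from $a,v,\kappa$ and their negations. So $\lambda$ is known.

*Combination.* Put $\Sigma_1=0$, and apply the latch to $a$ and $v_t=\Sigma_{t-1}$. If $\rho\le t$ is the last event with $a_\rho=1$, then
$$q_t=b_\rho\oplus\dots\oplus b_t=\Sigma_t\oplus\Sigma_{\rho-1}.$$
If there is none, then $q_t=\Sigma_t$. In both cases $q=\Sigma\oplus\lambda$, so $q$ is known. ∎

### A.3 Proof of Lemma 4.4

Use weight 2 from $Z$, weight 4 from each of $z^{(0)}$ and $z^{(1)}$, and weight $-6$ from $A_2$. At event 1 the drive is $2[1\in Z]$. At $t\ge2$ it is $2[t\in Z]+4z_t-2$. This is at least 2 if $z_t=1$ and at most 0 otherwise, so the neuron never stores charge and fires as claimed. ∎
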